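# On the Congestion of Oversubscribed 2-Stars in Arbitrary Physical Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oversubscribed 2-star is a virtual network in which groups of equal size are attached to a common root. Pankratov, Aksenov, and Schmid showed that it is NP-complete to decide whether such a network has a bijective embedding that respects the link capacities of a physical network. We ask how much additional bandwidth makes the problem tractable.

A constant factor is enough. We give a deterministic polynomial algorithm that finds a bijective embedding, with one path per virtual edge, whose congestion is at most 388 times the optimum. This holds for every undirected physical network of the same size, every group size, and every oversubscription factor. Unless P = NP, no factor below 2 is possible, and for groups of different sizes even a factor $n^{1-\varepsilon}$ is impossible on $n$-vertex trees. The algorithm rests on a connection to modulo orientations and on a decomposition of an arbitrary graph into highly connected parts.

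## 1 Introduction

A cloud tenant can obtain predictable performance by reserving a virtual network (VN), which the operator then embeds in the physical network (PN). Ballani et al. [2] proposed two abstractions for such requests. The first is a uniform star, which can be embedded optimally in any PN [16]. The second is the oversubscribed 2-star, where each group of machines has its own hub and the hubs communicate with a root.

Pankratov, Aksenov, and Schmid [15] studied bijective embeddings of the second abstraction. They proved that satisfying the capacities (the cVNE problem) is polynomial on a tree PN and NP-complete on a generic PN. This does not tell an operator how serious the hardness is: *by what factor must the links be overprovisioned so that every feasible request can be embedded efficiently?*

The difficulty is that only bandwidth may be relaxed. Every physical node must still host exactly one virtual node, and every hub must still get exactly $s$ leaves. Placing one hub too many behind a narrow cut can overload that cut by a factor of order $s$.

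| VN | PN | Exact cVNE | Approximation of congestion |
|---|---|---|---|
| Uniform star | Generic | In P [16] | Exact [16] |
| Oversubscribed 2-star | Tree | In P [15] | Exact [15] |
| Oversubscribed 2-star | Generic | NP-complete [15] | **388** (Thm. 4); NP-hard below **2** (Thm. 1) |
| Uniform 2-star, unequal groups | Tree | NP-complete | NP-hard within $n^{1-\varepsilon}$ (Thm. 2) |

*Table 1: Bijective embeddings of stars and 2-stars.*

### 1.1 Contributions

Our main result is a constant-factor approximation of the congestion (Theorem 4). To our knowledge, no constant factor was known. The closest result, by Bansal et al. [3], gives $O(\log n)$ for trees of depth two, and it also overloads the physical nodes. Theorem 1 shows that a constant loss is necessary, and Theorem 2 shows that the assumption of equal groups cannot be dropped.

The algorithm starts from an observation specific to equal groups and bijections: a cut that fits fewer than $(s+1)/2$ leaf edges *determines* the number of hubs on each side. We add these numbers to a linear program. It then remains to round the hub positions inside the local edge-connectivity classes of the PN, which raises two obstacles.

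First, many classes may depend on the same links. Theorem 3 resolves this for every graph at a constant loss. Second, the edges from the root cannot be split, so they see a different network from the leaf edges. Lemma 3 rounds for both networks at once.

### 1.2 Model and Problem

We use the model of [15]. The PN is a connected undirected graph $G=(V,E)$ with $n$ vertices and rational capacities $c_e>0$. The VN also has $n$ vertices, and its edges have demands. An *embedding* maps the VN vertices bijectively to $V$ and maps each VN edge to one simple path between the images of its ends.

The *load* of $e\in E$ is the total demand routed through it. The *congestion* is $\max_e \mathrm{load}(e)/c_e$. Thus, cVNE asks whether congestion at most 1 is possible.

**Problem 1 (Minimum-congestion VNE).** Given a VN and a PN, find an embedding of minimum congestion.

**Topologies.** A *2-star* consists of a root, its children (*hubs*), and their children (*leaves*). A hub with its leaves is a *group*. An *oversubscribed 2-star* has $g$ groups with $s\ge1$ leaves each. Its leaf edges have demand 1, and its root edges have demand $w=s/o$, where $o$ is the oversubscription factor. We allow any rational $w>0$. We write $U=s+1$, so $n=1+gU$.

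**Cuts and flows.** Auxiliary graphs are loopless multigraphs. We denote by $d_H(S)$ the number of edges of $H$ leaving $S$, and by $e(X,Y)$ the number of edges between $X$ and $Y$. For a vector $x$, let $x(S)=\sum_{v\in S}x_v$. A single vertex counts as $k$-edge-connected for every $k$.

We use max-flow min-cut in the following form. A vector $x$ with sum zero is the net outflow of a flow with at most $\gamma$ units on each edge if and only if $|x(S)|\le\gamma\, d_H(S)$ for all $S$. The flow can be taken to consist of paths from positive to negative entries, and to be integral if $x$ and $\gamma$ are.

**Roadmap.** Section 2 contains the lower bounds. Section 3 develops the rounding tools, and Section 4 gives the algorithm. Section 5 discusses related work, and Section 6 concludes.

## 2 Congestion of 2-star VN: Lower Bounds

### 2.1 Oversubscribed 2-star VN on Generic PN

We use the following NP-complete problem [7].

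**Problem 2 (Cubic Independent Set).** Given a 3-regular graph $\Gamma$ with $N$ vertices and an integer $g$, does $\Gamma$ have an independent set of size $g$?

**Theorem 1.** *For an oversubscribed 2-star VN, it is NP-hard to distinguish optimal congestion 1 from optimal congestion at least 2. This holds even if $s=4$ and all demands and capacities are 1.*

*Proof.* Adding a disjoint $K_{3,3}$ to $\Gamma$ and 3 to $g$ preserves the answer. So we may assume $g\ge6$ and $5g\ge2N$.

To build the PN, add to $\Gamma$ a vertex $r$ adjacent to all its vertices. For each $v\in V(\Gamma)$, add a vertex $v'$ adjacent to $v$ and $r$. Finally, attach $5g-2N$ pendant vertices to $r$. The PN has $1+5g$ vertices, and the VN has $g$ groups. Loads are integers, so it suffices to show that the independent set exists if and only if some embedding has edge-disjoint paths.

$\Rightarrow$: Place the root on $r$ and the hubs on the independent set, and route the root edges directly. Each hub sends one unit of flow over each of its other four edges. Every other $v\in V(\Gamma)$ then receives $j\le3$ units. If $j=0$, it takes one unit from $r$. If $j\ge2$, it passes one unit to $v'$, and if $j=3$, it also passes one to $r$. Every pendant vertex and every unserved $v'$ takes one unit from $r$.

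The hubs emit $4g$ units, and the $4g$ other vertices besides $r$ absorb one each. Hence, flow is conserved at $r$. A path decomposition gives each hub its four leaves.

$\Leftarrow$: The root needs degree at least $g\ge6$, so it lies on $r$. A hub needs degree at least 5, so it lies in $\Gamma$, and each of its five edges belongs to a path ending there. An edge between two hubs would therefore belong to a path with two hubs as its ends. The VN has no such edge, so the hubs are independent. ∎

### 2.2 2-star VN with Unequal Groups on Tree PN

The next problem is NP-complete even with unary input [7].

**Problem 3 (3-Partition).** Given integers $a_1,\dots,a_{3m}$ in $(T/4,T/2)$ with sum $mT$, can they be divided into $m$ sets of sum $T$? Such sets are necessarily triples.

**Theorem 2.** *For every fixed $\varepsilon>0$, it is NP-hard to approximate within $n^{1-\varepsilon}$ the congestion of a 2-star VN with unit demands and arbitrary group sizes, even on a 2-star PN.*

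*Proof.* Let $M=(mT)^p$ for a constant $p$. The $i$-th group of the VN has $Ma_i$ vertices. The PN has a root and $m$ subtrees, each a star with $MT$ vertices. The edges at its root have capacity 3, and the others have capacity $n=1+MmT$.

A solution of 3-Partition gives congestion at most 1: map root to root and place one triple in each subtree.

Conversely, suppose that the edge above each subtree has load at most $M-2$. Let $I$ index the hubs placed in one subtree. Then $MT$ and $M\sum_{i\in I}a_i$ differ by at most $M-1$, namely at most one for each crossing leaf edge and one for the VN root. Hence, they are equal, and we obtain a solution.

So negative instances have congestion at least $(M-1)/3$. For a sufficiently large $p$, this exceeds $n^{1-\varepsilon}$. ∎

## 3 Rounding with Respect to All Cuts

### 3.1 Rounding on a Highly Connected Graph

For an orientation, let $\partial(v)$ be the out-degree of $v$ minus its in-degree. The existence of the orientation below is due to Lovász, Thomassen, Wu, and Zhang [11], with the degree bound due to Hasanvand [8]. Since we need polynomial time, we present their argument as an algorithm.

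**Lemma 1.** *Let $q\ge2$, and let $H$ be $(3q-2)$-edge-connected. Let $b$ be an integer vector with $b_v\equiv d_H(v)\pmod 2$ and $b(V(H))\equiv0\pmod{2q}$. In polynomial time, we can orient $H$ so that every vertex satisfies*
$$\partial(v)\equiv b_v \pmod{2q}\qquad\text{and}\qquad|\partial(v)|<2q. \tag{1}$$

*Proof.* Let $\|a\|\in[0,q]$ be the distance from $a$ to $2q\mathbb Z$, and let $\rho(S)=2q-2+\|b(S)\|$. The *slack* $d(S)-\rho(S)$ is always even. Note that
$$|a|\le 2q-2+\|a\|\quad\text{implies}\quad |a|<2q. \tag{2}$$

We solve a more general *task*. The vertex set is $W\cup\{z\}$. The edges at $z$ are already oriented, and the other edges are *free*. We assume $b_v\equiv d(v)\pmod2$ on $W$, $\partial(W)\equiv b(W)\pmod{2q}$, and:

- (a) $d(W)\le\rho(W)$;
- (b) $d(S)\ge\rho(S)$ for all $\emptyset\ne S\subsetneq W$, except possibly for one singleton $\{v_0\}$ with $\|b_{v_0}\|=0$.

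The goal is to orient the free edges so that (1) holds on $W$. The lemma is the case of an isolated $z$. If $|W|=1$, we are done by (a) and (2). Otherwise, we apply the first applicable rule below.

*Rule 1: some $S$ with $2\le|S|<|W|$ has slack zero.* Contract $S$ to a vertex with value $b(S)$ and solve this task. This orients the edges leaving $S$. Then contract everything outside $S$ to $z$ and solve the task on $S$, which satisfies (a) because the slack is zero.

From now on, all sets with $2\le|S|<|W|$ have slack at least 2. Each remaining rule lowers their slack by at most 2, so we only check (a) and the singletons.

*Rule 2: some $v\in W$ has $\|b_v\|=0$ or positive slack.* Choose $v=v_0$ if the exception in (b) occurs. If $v$ is isolated, delete it. If $v$ has edges to distinct vertices $u,u'$, replace these two edges by $uu'$, keeping the direction at $z$ if $z$ is involved. Other degrees do not change, and $v$ either satisfies (b) or is the exception. Undoing the replacement in a solution preserves $\partial$.

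Otherwise, $v$ has a single neighbor $u$, and $d(v)\ge\|b_v\|+2$. We have $u\neq z$, since otherwise $d(W-v)=d(W)-d(v)<\rho(W-v)$. If $W=\{u,v\}$ and $\|b_v\|=0$, orient half of the free edges each way. This solves the task by (a) and (2). In the remaining cases, $d(u)=d(\{u,v\})+d(v)$ is at least
$$\rho(\{u,v\})+\|b_v\|+2\ \text{ if }W\ne\{u,v\},\qquad \|b(W)\|+\rho(v)+2\ \text{ if }W=\{u,v\}.$$
Both bounds are at least $\rho(u)+2$. So we can orient two edges $uv$ oppositely and delete them.

From now on, every $v\in W$ has $d(v)=\rho(v)$ and $\|b_v\|>0$. By (2), it suffices to achieve the congruences in (1). Call $v$ *positive* if $b_v \bmod 2q\in\{1,\dots,q\}$, and *negative* if $b_v\bmod 2q>q$.

*Rule 3: a free edge joins a positive and a negative vertex.* Orient it from the positive end, delete it, and subtract its contribution from $b$. At both ends, $d$ and $\rho$ drop by one.

*Rule 4: an arc goes from a positive vertex to $z$, or from $z$ to a negative vertex.* Delete it in the same way. Condition (a) survives, as $d(W)$ drops by one and $\rho(W)$ drops by at most one.

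*Rule 5: none of the above.* The graph on $W$ is connected, because for $\emptyset\ne S\subsetneq W$,
$$2e(S,W\setminus S)=d(S)+d(W\setminus S)-d(W)\ge2q-2.$$
Hence, all vertices have the same sign. By symmetry under negating $b$ and reversing all arcs, assume they are positive. Then all $D=d(W)$ arcs at $z$ leave $z$, and $D<2q$ by (a) and (2).

If $D>0$, replace one arc $z\to v$ by $q-1$ arcs $v\to z$. If $D=0$, add $q$ arcs $v\to z$ for any $v$. In both cases, add $q$ to $b_v$, so the congruences required of the free edges do not change. Condition (a) is clear for $D=0$. Otherwise it reads $D+q-2\le2q-2+|q-D|$, which is true. The degree of $v$ grows by at least $q-2$, while $\rho(v)$ changes by $q-2\|b_v\|\le q-2$, so (b) holds. Now $v$ is the only vertex that is not positive, so one of Rules 1–3 applies next.

*Running time.* Rule 1 divides the free edges between two tasks and splits $|W|-1$ into two positive summands. Rules 2 and 3 reduce the number of vertices or free edges. Between these steps, Rule 4 is applied at most $3q$ times and Rule 5 at most once. So there are polynomially many steps.

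To test Rule 1, temporarily join each of $z$ and $v_0$ (if present) to another vertex of $W$ by $2q-2$ edges. The minimum cut is then at least $2q-2$, and a set of slack zero has a cut of size at most $7q-6\le4(2q-2)$. All cuts within a constant factor of the minimum can be listed in deterministic polynomial time [13]. ∎

**Lemma 2.** *Let $H$ be $k$-edge-connected for an integer $k\ge1$, and let $x$ be a rational vector with an integer sum. In polynomial time, we can find $\hat x$ with $\hat x_v\in\{\lfloor x_v\rfloor,\lceil x_v\rceil\}$ and*
$$|\hat x(S)-x(S)|\le 2d_H(S)/k\quad\text{for all }S.$$

*Proof.* Let $q=2k$, and take a rooted spanning tree. The singletons and the descendant sets form a laminar family. By total unimodularity, we can find an integer vector $p$ whose sum on each member $A$ is $qx(A)$ rounded up or down. Then $p-qx$ can be routed along the tree with at most one unit per edge, so $|p(S)-qx(S)|\le d_H(S)$.

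Replace each edge by six copies and apply Lemma 1 with $b=2p$. Put $\hat x_v=(2p_v-\partial(v))/(2q)$. This is an integer at distance less than one from $p_v/q\in[\lfloor x_v\rfloor,\lceil x_v\rceil]$, so it lies in the same interval. Finally,
$$|\hat x(S)-x(S)|\le\frac{d_H(S)}{q}+\frac{6d_H(S)}{2q}=\frac{2d_H(S)}k.\qquad∎$$

### 3.2 Rounding on Two Graphs

Lemma 2 could move the hubs to places that the root edges cannot reach without a large overload. To prevent this, we first shrink the support of the vector until the root can serve all of it.

We use the Beck–Fiala theorem [4]: given rational vectors of $\ell_1$-norm at most $t$, we can find in polynomial time signs for which the signed sum has $\ell_\infty$-norm at most $2t$.

**Lemma 3.** *Let $H$ and $R$ be multigraphs on $V$, where every component of $H$ is $k$-edge-connected for an integer $k\ge1$. Let $r\in V$, and let $y\in[0,1]^V$ be rational with $y_r=0$. Suppose that $y$ has an integer sum on each component of $H$, and that $y(S)\le d_R(S)$ for all $S\subseteq V-r$. In polynomial time, we can find $B\subseteq V-r$ such that*
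$$\big||B\cap S|-y(S)\big|\le \frac{4d_H(S)}k\ \text{ for all }S\subseteq V,\qquad |B\cap S|\le259\,d_R(S)\ \text{ for all }S\subseteq V-r.$$

*Proof.* The support of $y$ lies in the component of $R$ containing $r$. Order this component by a depth-first traversal of a spanning tree, starting at $r$. The tree paths between consecutive vertices use each edge at most twice. Hence, among any pairs of vertices that span disjoint intervals of this order, a set $S$ separates at most $2d_R(S)$.

Call $v$ *large* if $y_v>1/2$. Let $J=8+\lceil\log_2 |V|\rceil$. Set $x^J_v=0$ for large $v$, and otherwise let $x^J_v$ be $y_v$ rounded up to a multiple of $2^{-J}$. For $j=J,\dots,9$, we turn $x^j$ into a vector $x^{j-1}\in[0,1/2]^V$ of multiples of $2^{-(j-1)}$, without enlarging the support.

*Removing one bit.* Let $T$ be the set of vertices for which $2^jx^j_v$ is odd. Put
$$m=m_j=8(j-8)(j-7),\qquad \delta=\delta_j=4/m\le1/4 .$$
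Obtain $T'$ from $T$ by omitting fewer than $m$ vertices in each component of $H$, so that the number left there is divisible by $m$.

Apply Lemma 2 to $\mathbf 1_{T'}/m$ in each component. This gives a set $C\subseteq T'$ such that $\mathbf 1_{T'}-m\mathbf 1_C$ can be routed in $H$ with at most $2m/k$ per edge. Decompose this flow into paths. Let $a_{uv}$ be the amount sent from $u$ to $v\in C$, with $a_{vv}=1$ for $v\in C$. The rows $a_u$ sum to 1 for $u\in T'$ and vanish otherwise. Every column sums to $m$, and for every $S$,
$$\sum_{(u,v)\text{ separated by }S}a_{uv}\le 2m\,d_H(S)/k. \tag{3}$$

Pair the vertices of $T$ consecutively in the depth-first order, adding $r$ as a dummy if $|T|$ is odd. Apply the Beck–Fiala theorem to the vectors $a_u-a_{u'}$ of the pairs $\{u,u'\}$. We obtain signs $\sigma_u=\pm1$, opposite within each pair, with $|\sum_u\sigma_ua_{uv}|\le4$ for all $v\in C$. Define $x^{j-1}$ by adding $2^{-j}\sigma_u$ to $x^j_u$ for each $u\in T$.

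Only separated pairs change the sum on a set. Therefore,
$$x^{j-1}(S)\le x^j(S)+2^{1-j}d_R(S)\quad\text{for } S\subseteq V-r. \tag{4}$$

Next, let $S$ lie in one component of $H$. Each $v\in C$ satisfies $\sum_u(\sigma_u+\delta)a_{uv}\ge0$. The sum of these expressions over $v\in C\cap S$ differs from $\sum_{u\in S\cap T'}(\sigma_u+\delta)$ only in terms separated by $S$. By (3),
$$\sum_{u\in S\cap T'}(\sigma_u+\delta)\ge-\frac54\cdot\frac{2m\,d_H(S)}k .$$
Fewer than $m$ vertices of $S$ were omitted, and $2^{-j}|S\cap T|\le x^j(S)$. Hence,
$$x^{j-1}(S)\ge(1-\delta_j)\,x^j(S)-2^{-j}m_j\Big(1+\frac{5d_H(S)}{2k}\Big). \tag{5}$$

*The remaining support.* Let $A$ consist of the large vertices and the support of $x^8$. It is contained in the support of $y$.

Take $S\subseteq V-r$, and let $S_1$ be its set of large vertices. By (4),
$$x^8(S)\le y(S\setminus S_1)+2^{-8}+2^{-7}d_R(S).$$
Thus,
$$|A\cap S|\le256\,x^8(S)+2y(S_1)\le 258\,d_R(S)+1.$$
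If $d_R(S)=0$, then $y(S)=0$ and $A\cap S$ is empty. So $|A\cap S|\le259\,d_R(S)$ in all cases, and every subset of $A$ meets the second requirement.

We now show that $A$ can absorb $y$. We have $\sum_j\delta_j\le1/2$ and $\sum_j2^{-j}m_j\le1/4$. Iterating (5) gives, for $S$ within one component of $H$,
$$x^J(S)\le 2x^8(S)+\frac12+\frac{5d_H(S)}{4k}.$$
Since $2x^8_v\le1$ and $y_v\le1$, it follows that
$$y(S)\le|A\cap S|+\frac12+\frac{5d_H(S)}{4k}.$$
If $S$ is empty or the whole component, then $y(S)$ is an integer and $d_H(S)=0$, so the term $1/2$ can be dropped. Otherwise, $d_H(S)\ge k$. Summing over the components, we get
$$y(S)\le|A\cap S|+2d_H(S)/k\quad\text{for all }S\subseteq V.$$

By max-flow min-cut, the supplies $y$ can be sent to $A$ with at most $2/k$ per edge and at most one unit absorbed per vertex. Let $y'$ be the vector of absorbed amounts. It has the same component sums as $y$, and $|y'(S)-y(S)|\le2d_H(S)/k$. Applying Lemma 2 to $y'$ in each component gives the required set $B\subseteq A$. ∎

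### 3.3 Decomposition of an Arbitrary Graph

Being joined by at least $\kappa$ edge-disjoint paths is an equivalence relation on vertices. We call its classes *$\kappa$-classes*. A class need not induce a connected subgraph, and the paths of many classes may share an edge. The next theorem shows that, after merging some classes, all of them can use the graph simultaneously.

**Theorem 3.** *Given a multigraph $L$ on $V$ and a rational $\kappa>0$, we can find in polynomial time a multigraph $H$ on $V$ such that:*

1. *the vertex set of each component of $H$ is a union of $\kappa$-classes of $L$;*
2. *each component of $H$ is $\lceil\kappa/4\rceil$-edge-connected;*
3. *$d_H(X)\le4d_L(X)$ for all $X\subseteq V$.*

*Proof.* We maintain a graph $\Gamma$, initially $L$, and a set of *active* vertices, initially $V$. The active set is always a union of $\kappa$-classes of $L$. Each round outputs some *pieces* inside a set $S$, deactivates $S$, and contracts $S$ to one of its vertices. Contraction does not decrease cuts, so a cut of $\Gamma$ with fewer than $\kappa$ edges never splits an active class.

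*Choosing $S$.* Let $S$ be inclusion-minimal among the sets that contain an active vertex and satisfy $d_\Gamma(S)<\kappa/4$. The set $V(\Gamma)$ qualifies, and minimum-cut computations find a smaller qualifying set whenever one exists. Fix an active $t\in S$. For $v\in S$, let $a_v$ be the number of edges from $v$ that leave $S$.

For nonempty $Y\subseteq S-t$, minimality gives $d_\Gamma(S\setminus Y)>d_\Gamma(S)$, that is, $e(Y,S\setminus Y)>a(Y)$. So there is a flow $f$ in $\Gamma[S]$ that sends $a_v$ from every $v$ to $t$, with $|f_e|\le1$. Among these flows, choose one minimizing
$$\sum_e\max\{0,|f_e|-1/2\}.$$

Linear programming duality gives potentials $\pi$ on $S$ such that the flow from $u$ to $v$ on each edge minimizes $\max\{0,|\xi|-1/2\}-(\pi_u-\pi_v)\xi$ over $\xi\in[-1,1]$. Consequently:

- if $\pi_u=\pi_v$, the edge carries at most $1/2$;
- if $\pi_u>\pi_v$, it carries at least $1/2$ from $u$ to $v$.

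*Forming pieces.* Consider a level set $Z=\{v:\pi_v=\theta\}$. Put $Y=\{v:\pi_v\ge\theta\}$ and $Y'=Y\setminus Z$. The net flow out of $Y$ is at most $a(Y)$, so $e(Y,S\setminus Y)\le2a(Y)$. The same holds for $Y'$. Therefore,
$$d_\Gamma(Z)\le2a(Y)+2a(Y')+a(Z)\le4a(S)<\kappa .$$

Start with the level sets that contain active vertices. Whenever a current set $Z$ can be divided into $Z_1,Z_2$, both containing active vertices, with $e(Z_1,Z_2)<\kappa/8$, divide it. Minimality of $S$ gives $d_\Gamma(Z_2)\ge\kappa/4$, so
$$d_\Gamma(Z_1)=d_\Gamma(Z)+2e(Z_1,Z_2)-d_\Gamma(Z_2)<d_\Gamma(Z),$$
and likewise for $Z_2$.

The graphs $\Gamma[Z]$ induced by the final sets are the pieces. Each has $d_\Gamma(Z)<\kappa$, so its active vertices form a union of $\kappa$-classes. We call them its *terminals*. Any two terminals are joined by at least $\kappa/8$ edge-disjoint paths inside the piece. Now deactivate $S$ and contract it to $t$, obtaining $\Gamma'$.

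*Accounting for cuts.* We claim that every $X\subseteq V(\Gamma)$ satisfies
$$d_{\Gamma'}(X\cap V(\Gamma'))+\frac12\sum_Z d_{\Gamma[Z]}(X\cap Z)\le d_\Gamma(X), \tag{6}$$
where the sum is over the pieces of this round. By complementing $X$, assume $t\notin X$, and now put $Y=X\cap S$. The contraction removes $e(Y,S\setminus Y)$ edges from the cut and adds at most $a(Y)$. The net flow out of $Y$ equals $a(Y)$, and edges inside pieces carry at most $1/2$. Hence,
$$a(Y)\le e(Y,S\setminus Y)-\frac12\sum_Zd_{\Gamma[Z]}(X\cap Z),$$
which proves (6).

After at most $|V|$ rounds, no active vertex remains, and the terminal sets partition $V$. Summing (6) shows that every $X\subseteq V$ cuts at most $2d_L(X)$ edges in all pieces together.

*Removing non-terminals.* Double the edges of each piece, making all degrees even. By Mader's splitting-off theorem [12], in such a graph the edges at any vertex $v$ can be split off in pairs (replacing $uv,vu'$ by $uu'$ and discarding loops) while preserving the edge-connectivity between any two other vertices. Suitable pairs can be found by minimum-cut computations, and splitting never increases a cut.

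Eliminate all non-terminals of each piece in this way. Each piece becomes a $\lceil\kappa/4\rceil$-edge-connected graph on its terminals. The disjoint union of these graphs is the required $H$. ∎

## 4 Congestion of Oversubscribed 2-star VN on Generic PN

Fix the position $r$ of the VN root. We define two multigraphs on $V$, one for the leaf edges and one for the root edges. For each $e\in E$, the graph $L$ has $\min\{\lfloor c_e\rfloor,n\}$ copies of $e$, and the graph $R$ has $\min\{\lfloor c_e/w\rfloor,n\}$ copies.

Call $B\subseteq V-r$ an *$(\alpha,\beta)$-hub set* if $|B|=g$ and, for all $S\subseteq V-r$,
$$\big|\,U|B\cap S|-|S|\,\big|\le\alpha\, d_L(S),\qquad |B\cap S|\le\beta\, d_R(S). \tag{7}$$

**Lemma 4.** *The hubs of an embedding with root $r$ and congestion at most 1 form a $(1,1)$-hub set. Conversely, for positive integers $\alpha,\beta$, an $(\alpha,\beta)$-hub set yields an embedding of congestion at most $\alpha+\beta$ in polynomial time.*

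*Proof.* $\Rightarrow$: The leaf paths form a flow in $L$ with at most one unit per edge. Its net outflow is $U-1$ at each hub, $-1$ at each leaf, and $0$ at $r$. The root paths form such a flow in $R$ that sends one unit from $r$ to each hub. The cut conditions of these two flows are (7) with $\alpha=\beta=1$.

$\Leftarrow$: By (7), both flows exist and are integral, with at most $\alpha$ and $\beta$ units per edge, respectively. Decompose them into unit paths. The first flow joins each vertex of $B$ to exactly $s$ vertices outside $B\cup\{r\}$, and reaches each such vertex once. Place the leaves of that hub there. The second flow routes the root edges. The load of $e$ is at most $\alpha\lfloor c_e\rfloor+\beta w\lfloor c_e/w\rfloor\le(\alpha+\beta)c_e$. ∎

The direct linear relaxation of (7) is too weak. For example, let $w=1$, and let a bridge of capacity 1 separate $\lfloor U/2\rfloor$ vertices from $r$, with all other capacities large. Placing $1/U$ of a hub on every vertex other than $r$ is feasible, yet every embedding loads the bridge with at least $\lfloor U/2\rfloor-1$. We therefore prescribe the number of hubs behind narrow cuts.

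**Lemma 5.** *In polynomial time, we can either certify that no $(1,1)$-hub set exists, or find a rational $y\in[0,1]^V$ that has an integer sum on each $(U/2)$-class of $L$ and satisfies*
$$y_r=0,\quad y(V)=g,\qquad |Uy(S)-|S||\le d_L(S),\quad y(S)\le d_R(S)\quad\text{for all }S\subseteq V-r. \tag{8}$$

*Proof.* Compute a Gomory–Hu cut tree of $L$ and root it at $r$. Call a tree edge *light* if its weight is below $U/2$. The set $S$ below a light edge has $d_L(S)<U/2$. By (7), every $(1,1)$-hub set $B$ then has $|B\cap S|=\lfloor |S|/U+1/2\rfloor$.

Add the equations $y(S)=\lfloor |S|/U+1/2\rfloor$ for these sets to (8). Both families of inequalities in (8) express the existence of a flow, so we get a linear program of polynomial size. The indicator vector of any $(1,1)$-hub set is feasible for it.

The $(U/2)$-classes are the components of the tree after the light edges are deleted. Each is obtained from $V$, or from a set below a light edge, by removing disjoint sets below light edges. So every feasible $y$ has an integer sum on it. ∎

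**Theorem 4.** *There is a deterministic polynomial algorithm that, given an oversubscribed 2-star VN and an undirected PN with the same number of vertices, finds a bijective single-path embedding with congestion at most 388 times the optimum.*

*Proof.* The optimal congestion $\lambda$ has the form $(i+jw)/c_e$ for some $e\in E$ and integers $0\le i,j\le n$. We try all positive values of this form and all positions $r$, and return the best embedding found. It suffices to analyze the correct guess. Multiply all capacities by $\lambda$, so that the optimum becomes 1.

By Lemma 4, a $(1,1)$-hub set exists, so Lemma 5 returns a vector $y$. Apply Theorem 3 to $L$ with $\kappa=U/2$. The components of the resulting graph $H$ are $k$-edge-connected for $k=\lceil U/8\rceil$. They are unions of $(U/2)$-classes, so $y$ has an integer sum on each of them.

Lemma 3 now gives a set $B\subseteq V-r$. Its first inequality with $S=V$ shows that $|B|=g$. For every $S\subseteq V-r$, we have $|B\cap S|\le259\,d_R(S)$ and
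$$\big|\,U|B\cap S|-|S|\,\big|\le d_L(S)+U\cdot\frac{4d_H(S)}{k}\le d_L(S)+32\,d_H(S)\le129\,d_L(S).$$
Thus, $B$ is a $(129,259)$-hub set, and Lemma 4 yields an embedding of congestion at most 388.

All auxiliary multigraphs have polynomially many edges, since the multiplicities in $L$ and $R$ are at most $n$. So the running time is polynomial even for capacities and demands given in binary. ∎

## 5 Related Work

**Exact embeddings.** The model and the problem come from Pankratov, Aksenov, and Schmid [15]. Theorem 1 strengthens their NP-completeness result, whose construction uses non-unit capacities and demands. Theorem 2 is a scaled version of their packing reductions for 2-stars. Benhamiche et al. [5] classify further topologies with uniform demands. Figiel et al. [6] give an algorithm for tree PNs that is exponential only in the size of the VN.

**Approximation of congestion.** Bansal et al. [3] map trees of depth $d$ with ratio $O(d^2\log(nd))$, where congestion is measured on both nodes and links. By Theorem 2, their guarantee cannot hold for bijective embeddings of all depth-two trees unless P = NP. Andreev et al. [1] choose sources that serve demands through a capacitated network, but their sources do not have to serve exactly equal amounts.

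**Techniques.** Lemma 1 belongs to the line of work started by Thomassen's proof of the weak circular flow conjecture [17, 11, 8]. Contracting a minimal set with a small cut, as in Theorem 3, is a step from Lau's work on packing Steiner forests [9], revisited in [18]. We add the level sets of the potential, which keep half of each piece's capacity free and prevent losses from accumulating over the rounds. Rounding one bit at a time is a standard method in discrepancy theory [10]. The recently announced construction of strong thin trees [14] offers another route to a statement like Lemma 3, with unspecified constants. Our proofs do not use it.

## 6 Conclusion

Bijective cVNE of an oversubscribed 2-star is NP-complete, but a constant factor of additional bandwidth makes it tractable on every undirected PN. Unless P = NP, the best possible factor lies between 2 and 388, and no comparable result holds for arbitrary group sizes. We did not optimize the upper bound.

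Our algorithm controls congestion only. We leave open whether the embedding cost can be approximated within a constant at the same time, and whether a constant factor is possible with two distinct group sizes.

## References

1. K. Andreev, C. Garrod, D. Golovin, B. Maggs, A. Meyerson. Simultaneous source location. *ACM Trans. Algorithms* 6, 2009.
2. H. Ballani, P. Costa, T. Karagiannis, A. Rowstron. Towards predictable datacenter networks. *SIGCOMM*, 2011.
3. N. Bansal, K.-W. Lee, V. Nagarajan, M. Zafer. Minimum congestion mapping in a cloud. *SIAM J. Comput.* 44, 2015.
4. J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.* 3, 1981.
5. A. Benhamiche, P. Fouilhoux, L. Létocart, N. Perrot, A. Schneider. Complexity of the virtual network embedding with uniform demands. arXiv:2501.10154.
6. A. Figiel, L. Kellerhals, R. Niedermeier, M. Rost, S. Schmid, P. Zschoche. Optimal virtual network embeddings for tree topologies. *SPAA*, 2021.
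7. M. R. Garey, D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
8. M. Hasanvand. Modulo orientations with bounded out-degrees and modulo factors with bounded degrees. arXiv:1702.07039.
9. L. C. Lau. Packing Steiner forests. *IPCO*, 2005.
10. L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.* 7, 1986.
11. L. M. Lovász, C. Thomassen, Y. Wu, C.-Q. Zhang. Nowhere-zero 3-flows and modulo $k$-orientations. *J. Combin. Theory B* 103, 2013.
12. W. Mader. A reduction method for edge-connectivity in graphs. *Ann. Discrete Math.* 3, 1978.
13. H. Nagamochi, K. Nishimura, T. Ibaraki. Computing all small cuts in an undirected network. *SIAM J. Discrete Math.* 10, 1997.
14. OpenAI. A polynomial-time construction of strong thin trees. Preprint, github.com/openai/math, 2026.
15. S. Pankratov, V. Aksenov, S. Schmid. On the complexity of the virtual network embedding in specific tree topologies. arXiv:2311.05474.
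16. M. Rost, C. Fuerst, S. Schmid. Beyond the stars: Revisiting virtual cluster embeddings. *ACM SIGCOMM Comput. Commun. Rev.* 45, 2015.
17. C. Thomassen. The weak 3-flow conjecture and the weak circular flow conjecture. *J. Combin. Theory B* 102, 2012.
18. J. A. Zeng. On the extension theorem for packing Steiner forests. arXiv:2603.16956.
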